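\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip,amsmath,amssymb,amsthm,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nex}{n_{\mathrm{ex}}}
\newcommand{\nimp}{n_{\mathrm{imp}}}
\newcommand{\nopt}{n_{\mathrm{opt}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{On the Sample Complexity of Detecting and Finding an Improving Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy learning is the problem of deciding from data which types of individuals should receive a treatment. With little data, one may ask only for a policy certified to beat the baseline, or only for a certificate that such a policy exists. Bastani, Bastani and Chen (2026) asked whether the second task is strictly easier than the first, and proved a gap for a restricted family of algorithms. We prove a gap against all algorithms and determine its size. With $k$ types and Gaussian outcomes, the largest ratio of the two sample complexities over permutation-invariant classes of instances is $\Theta(k^{1/3}/\log k)$. We also find the minimax rates. If the best policy gains at least $\beta$ and the noise has unit variance, the number of samples per type is $\Theta(1/(\beta^2\log^3k))$ for certifying existence, $\Theta(1/(\beta^2\log k))$ for finding an improving policy, and $\Theta(1/\beta^2)$ for obtaining half of the best gain. These rates persist when up to $k^{1/10}$ objectives must improve at once. For several objectives, our improvement algorithm adapts the L1 Support Vector Machine that Komanduru and Honorio developed for inverse reinforcement learning.
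\end{abstract}

\section{Introduction}

Policy learning uses the outcomes of an experiment to choose whom to treat. Its usual goal is a nearly optimal policy \cite{Manski,AW}. When the population has many types and the effects are small, this goal is often out of reach. One can then look for an \emph{improving} policy, which beats the baseline with high confidence \cite{Thomas}. If that also fails, one can still test whether an improving policy \emph{exists}, for instance before paying for a larger experiment. Bastani, Bastani and Chen \cite{BBC} arranged these three problems in a hierarchy and asked whether it is strict. They separated the optimal policy problem from the improving policy problem. Between improvement and existence they obtained a polynomial gap, but only under additional conditions on the improving policy algorithm. In linear contextual bandits, the optimal value can be estimated before a nearly optimal policy can be learned \cite{KVB}. Tests for the sign of a Gaussian mean vector are studied in \cite{JN,BCG}. These results leave open whether some algorithm can find an improving policy as soon as its existence can be certified.

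We show that no algorithm can, and we determine the largest possible gap up to a constant factor. To handle several objectives, we draw on the work of Komanduru and Honorio \cite{KH} on inverse reinforcement learning. They view a reward as a hyperplane separating a point from a convex hull, and they use the margin of separation to decide how much estimation error is tolerable. They find the hyperplane with an L1 Support Vector Machine (SVM), whose optimal value is a witness of correctness for the true model. In our problem, both a test for existence and an improving policy are separating hyperplanes, but a policy is a hyperplane of a restricted shape. We first describe this geometry and use it to formulate an L1 SVM for policy improvement. We then prove matching minimax bounds for the three problems. Next we give an instance on which every algorithm needs $\Omega(k^{1/3}/\log k)$ times more samples to improve than a simple test needs to certify existence. Lastly, we show that the SVM never loses more than this factor, even against a test designed with knowledge of the effects up to their order.

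\section{Preliminaries}

We use the Gaussian model of \cite{BBC}, with equal variances and with several objectives allowed. All definitions are given here, and no result of \cite{BBC} is needed in the proofs.

\begin{itemize}
\item There are $k$ types $x=1,\ldots,k$ and $d$ objectives. The question of \cite{BBC} concerns $d=1$.
\item $\tau_x\in\R^d$ is the unknown effect of treating type $x$. We call $\tau=(\tau_1,\ldots,\tau_k)$ an \emph{instance}.
\item For each type we observe $n$ independent samples from $N(\tau_x,\sigma^2I)$, where $\sigma$ is known.
\item A \emph{policy} $\pi\in[0,1]^k$ treats type $x$ with probability $\pi_x$. The baseline is $\pi=0$.
\item The \emph{gain} of $\pi$ is $J(\pi)=\frac1k\sum_x\pi_x\tau_x\in\R^d$. The policy is \emph{improving} if $J_j(\pi)>0$ for every $j$.
\end{itemize}

The best gain is $\beta^*(\tau)=\max_\pi\min_jJ_j(\pi)$, and $\tau$ is \emph{improvable} if $\beta^*(\tau)>0$. The standardized sample means are sufficient statistics, so we take the data to be
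\[
Y_x=\mu_x+Z_x,\qquad \mu_x=\frac{\sqrt n}{\sigma}\tau_x,\qquad Z_x\sim N(0,I)\text{ independent}.
\]
This makes sense for every real $n>0$, and we allow such $n$ to avoid rounding. Multiplying the effects by a small constant makes all the sample sizes below as large as we wish without changing their ratios.

Fix $\delta\in(0,1/4]$. Algorithms may be randomized and may abstain.

An \emph{existence algorithm} says ``yes'' or abstains. It is \emph{valid} if it says yes with probability at most $\delta$ on every instance that is not improvable. It \emph{solves} an improvable instance if it says yes with probability at least $1-\delta$.

An \emph{improvement algorithm} returns a policy or abstains. It is \emph{valid} if, on every instance, it returns a non-improving policy with probability at most $\delta$. It \emph{solves} an instance if it returns an improving policy with probability at least $1-\delta$. In both problems, an answer that no improving policy exists is counted as an abstention.

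Let $\mathcal T$ be a class of improvable instances. We write $\nex(\mathcal T)$ for the infimum of the $n$ at which some valid existence algorithm solves every instance in $\mathcal T$. We define $\nimp(\mathcal T)$ in the same way for improvement algorithms. For $\nopt(\mathcal T)$ we require in addition that $\min_jJ_j(\pi)\ge\beta^*(\tau)/2$ with probability at least $1-\delta$. The algorithms may depend on $\mathcal T$. Saying yes whenever a policy is returned shows that
\[
\nex(\mathcal T)\le\nimp(\mathcal T)\le\nopt(\mathcal T).
\]
A class is \emph{symmetric} if it is closed under permutations of the types. The smallest symmetric classes consist of the permutations of one instance.

Throughout, $k$ exceeds a constant depending only on $\delta$, and $d\le k^{1/10}$. The letter $C$ denotes a constant depending at most on $\delta$, and $\asymp$ denotes equality up to such constants. Terms written $o(1)$ tend to zero as $k\to\infty$, uniformly in the instance, $n$ and $d$. The standard normal density and distribution function are $\phi$ and $\Phi$. We write $u_\pm=\max(\pm u,0)$, and $\delta_u$ is the point mass at $u$. Finally,
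\[
\mathcal W=\{\lambda\in\R^d_{\ge0}:\|\lambda\|_1=1\},\qquad
\mathcal V=\{v\in\R^d_{\ge0}:\|v\|_2=1\},\qquad
t=\tfrac12\sqrt{\log k},\qquad U=k^{1/8}.
\]

\section{Geometric analysis of the policy learning problems}

Consider first $d=1$, and let $G=\frac1k\sum_x\delta_{\mu_x}$ be the histogram of the standardized effects. An instance fails to be improvable exactly when $G$ belongs to the convex hull $\mathcal K$ of the point masses $\{\delta_u:u\le0\}$. Any function $p$ with $p\le0$ on $(-\infty,0]$ defines a hyperplane $\int p\,dG=0$ with $\mathcal K$ on one side. If $p(u)=\E f(u+Z)$ for a statistic $f$, the data estimate $\int p\,dG$. Existence can then be certified when this margin exceeds the estimation error.

Policies give hyperplanes too. If type $x$ is treated with probability $f(Y_x)$, the expected gain is proportional to $\int u\,g(u)\,dG(u)$, where $g(u)=\E f(u+Z)$. We call $u\,g(u)$ a \emph{policy hyperplane}. Since $f\ge0$, the function $g$ has no zeros unless it vanishes identically. Thus $u^3=u\cdot u^2$ is not a policy hyperplane, although it has the unbiased estimator $Y^3-3Y$.

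For the class of permutations of one improvable instance, the sample size determines three regimes. Sections \ref{sec:main} and \ref{sec:conc} give quantitative versions of the following descriptions.

\textbf{Regime 1} ($n<\nex$): Sampling noise hides the distance between $G$ and $\mathcal K$. Neither problem can be solved.

\textbf{Regime 2} ($\nex<n<\nimp$): The data separate $G$ from $\mathcal K$, but no policy hyperplane has a sufficient margin. One knows that some types benefit and cannot select a group that benefits on average.

\textbf{Regime 3} ($n>\nimp$): An improving policy can be found and certified.

The question of \cite{BBC} is whether Regime 2 can cover more than a constant factor in $n$. With several objectives, the same picture applies to each weighted combination of them, by the following form of the minimax theorem.

\begin{theorem}\label{thm:geo}
For every instance,
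\[
\beta^*(\tau)=\min_{\lambda\in\mathcal W}\frac1k\sum_x(\lambda^T\tau_x)_+ .
\]
In particular, $\tau$ is not improvable if and only if some $v\in\mathcal V$ satisfies $v^T\tau_x\le0$ for all $x$.
\end{theorem}

\begin{remark}
The last condition says that the baseline is optimal for the reward with weights $v$. It is the half space condition of inverse reinforcement learning \cite{NR,KH}, applied to the points $-\tau_x$ and to nonnegative rewards. To certify existence is to refute every such reward.
\end{remark}

\section{Formulation of optimization problem}\label{sec:form}

The counterpart of the strict separability condition of \cite{KH} is the following.

\begin{definition}[\textbf{$\beta$-Strict Improvability}]
An instance is $\beta$-strictly improvable if $\beta^*(\tau)\ge\beta>0$. The class of all such instances is $\mathcal T_\beta$.
\end{definition}

The effects are not assumed to be bounded. Since $\|v\|_1\ge1$ on $\mathcal V$, Theorem \ref{thm:geo} gives
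\begin{equation}\label{eq:margin}
\frac1k\sum_x(v^T\tau_x)_+\ge\beta\qquad\text{for all }\tau\in\mathcal T_\beta,\ v\in\mathcal V.
\end{equation}

To find a policy, we select candidates on half of the data and evaluate them on the other half, as is customary \cite{Thomas}. Draw independent $W_x\sim N(0,I)$ and put $Y'=(Y+W)/\sqrt2$ and $Y''=(Y-W)/\sqrt2$. These are independent, have identity covariance, and have mean $\nu=\mu/\sqrt2$. The family $\mathcal C$ of \emph{candidates} consists of the $k$ singletons and all nonempty sets
\[
S_v=\{x:v^TY'_x\ge t\},\qquad v\in\mathcal V .
\]
An arrangement of $N$ hyperplanes in $\R^d$ has at most $(2N+1)^d$ sign patterns, so $|\mathcal C|\le k+(2k+1)^d$. For $d=1$ we have $|\mathcal C|\le k+1$. Define vectors $F_j,\hat F_j\in\R^{\mathcal C}$ and a tolerance $\varepsilon$ by
\[
F_j(S)=\frac1{\sqrt{|S|}}\sum_{x\in S}\nu_{xj},\qquad
\hat F_j(S)=\frac1{\sqrt{|S|}}\sum_{x\in S}Y''_{xj},\qquad
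\varepsilon=\sqrt{2\log\frac{4d|\mathcal C|}{\delta}} .
\]
We solve the one class L1 SVM of \cite{KH}, with a sign constraint added:
\begin{equation}\label{eq:svm}
\begin{aligned}
&\underset{w\ge0}{\text{minimize}}&&\|w\|_1\\
&\text{subject to}&&\hat F_j^Tw\ge1,\quad j=1,\ldots,d .
\end{aligned}
\end{equation}
If there is a solution $\hat w$ and $\|\hat w\|_1<1/\varepsilon$, the \emph{SVM algorithm} returns
\[
\hat\pi=\frac1{\|\hat w\|_1}\sum_{S\in\mathcal C}\frac{\hat w_S}{\sqrt{|S|}}\,\one_S\in[0,1]^k .
\]
Otherwise it abstains. It needs no knowledge of $\beta$ or of the class. For $d=1$ an optimal $\hat w$ is supported on a single candidate $S$, and one can return the deterministic policy $\one_S$ instead.

For existence we use two hyperplanes that are not policy hyperplanes. The first is $u^3$. The \emph{cubic test}, for $d=1$, says yes if
\begin{equation}\label{eq:cubic}
\sum_x(Y_x^3-3Y_x)\ge A\sqrt k,\qquad A=\sqrt{30/\delta}.
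\end{equation}
The second comes from the entire function $p(z)=\cosh\sqrt{\alpha^3z}$, with $\alpha=t/15$. This function stays in $[-1,1]$ on the negative axis, and $p(u)\ge1+\alpha^3u/2$ for $u\ge0$. Following Stefanski \cite{Stef}, we estimate it by adding imaginary noise. We then modify the estimator for large arguments. With $W\sim N(0,1)$, let
\[
H(y)=\E\,p(y+iW),\qquad h(y)=H(\min\{y,12t\})+k^{1/6}\min\{1,(y-4t)_+\}.
\]
The \emph{cosh test} says yes if, for every $v\in\mathcal V$,
\begin{equation}\label{eq:cosh}
\max_xv^TY_x\ge U/2\qquad\text{or}\qquad\frac1k\sum_xh(v^TY_x)\ge2 .
\end{equation}

\section{Correctness and sample complexity of policy improvement}\label{sec:main}

We begin with the deterministic guarantee for Problem \eqref{eq:svm}. It is the H\"older argument of \cite{KH}, combined with the minimax theorem.

\begin{theorem}\label{thm:witness}
Suppose that $\|F_j-\hat F_j\|_\infty\le\varepsilon$ for all $j$. Then any policy returned by the SVM algorithm is improving. Moreover, a policy is returned if
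\begin{equation}\label{eq:cond}
\text{for every }v\in\mathcal V\text{ there is }S\in\mathcal C\text{ with }\quad\frac1{\sqrt{|S|}}\sum_{x\in S}v^T\nu_x>2\varepsilon\sqrt d .
\end{equation}
\end{theorem}

\begin{proof}
The gain $J_j(\hat\pi)$ is a positive multiple of $F_j^T\hat w$. If a policy is returned, then
\[
F_j^T\hat w\ge\hat F_j^T\hat w-\varepsilon\|\hat w\|_1\ge1-\varepsilon\|\hat w\|_1>0 .
\]
Now assume \eqref{eq:cond}. Every $\lambda\in\mathcal W$ has $\|\lambda\|_2\ge d^{-1/2}$, so $\max_S\sum_j\lambda_jF_j(S)>2\varepsilon$. The minimum $b$ of the left side over the compact set $\mathcal W$ also exceeds $2\varepsilon$. By the minimax theorem, there is a probability vector $w^*$ with $F_j^Tw^*\ge b$ for all $j$. Hence $w^*/(b-\varepsilon)$ is feasible for \eqref{eq:svm}, and its norm is $1/(b-\varepsilon)<1/\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:valid}
The SVM algorithm is valid. It solves every instance on which \eqref{eq:cond} holds with probability at least $1-\delta/2$.
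\end{corollary}

\begin{proof}
Given $Y'$, each entry of $\hat F_j-F_j$ is standard normal. The hypothesis of Theorem \ref{thm:witness} therefore fails with probability at most $2d|\mathcal C|e^{-\varepsilon^2/2}=\delta/2$.
\end{proof}

Our first main result shows that both steps of the hierarchy are strict in the minimax sense.

\begin{theorem}\label{thm:minimax}
For every $\beta>0$ and $1\le d\le k^{1/10}$,
\[
\nex(\mathcal T_\beta)\asymp\frac{\sigma^2}{\beta^2\log^3k},\qquad
\nimp(\mathcal T_\beta)\asymp\frac{\sigma^2}{\beta^2\log k},\qquad
\nopt(\mathcal T_\beta)\asymp\frac{\sigma^2}{\beta^2}.
\]
The first rate is attained by the cosh test and the second by the SVM algorithm.
\end{theorem}

The third rate is standard and is included for comparison. The lower bound in the first rate uses moment matching \cite{LNS,CL}, which was applied to testing the orthant in \cite{JN,BCG}. The new parts are the matching test and the two bounds for improvement.

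On particular instances the gap is polynomial. For $d=1$ and $\Delta>0$, let $\mathcal O_\Delta$ be the class of instances in which $\lfloor k/20\rfloor$ types have effect $4\Delta$ and all other types have effect $-\Delta$.

\begin{theorem}\label{thm:gap}
The cubic test is valid, and it solves every instance in $\mathcal O_\Delta$ if
\[
n\ge\Bigl(\frac{30}\delta\Bigr)^{1/3}\frac{\sigma^2}{\Delta^2k^{1/3}} .
\]
On the other hand, suppose that
\[
n\le\frac{\sigma^2}{1600\,\Delta^2\log k}.
\]
Then for every improvement algorithm, valid or not, there is an instance in $\mathcal O_\Delta$ on which it returns an improving policy with probability at most $1/2+2/k$.
\end{theorem}

No symmetric class has a gap of larger order.

\begin{theorem}\label{thm:converse}
Let $d=1$ and let $\tau$ be improvable. Suppose that some valid existence algorithm solves every permutation of $\tau$ with $n$ samples per type. Then the SVM algorithm solves $\tau$ with $n'$ samples per type whenever
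\[
n'\ge C\,\frac{k^{1/3}}{\log k}\,n .
\]
\end{theorem}

\begin{corollary}\label{cor:gap}
For $d=1$, with the supremum taken over nonempty symmetric classes with $\nex(\mathcal T)<\infty$,
\[
\sup_{\mathcal T}\frac{\nimp(\mathcal T)}{\nex(\mathcal T)}\asymp\frac{k^{1/3}}{\log k}.
\]
\end{corollary}

\begin{proof}
For the lower bound, take $\mathcal T=\mathcal O_\Delta$ in Theorem \ref{thm:gap} and note that $1/2+2/k<1-\delta$. For the upper bound, apply Theorem \ref{thm:converse} to each member of $\mathcal T$. The SVM algorithm is the same for all of them.
\end{proof}

The next section collects the estimates behind these theorems. The remaining proofs are in the Appendix.

\section{Concentration inequalities}\label{sec:conc}

We first bound the policy hyperplane of the rule that treats a type when its score exceeds $t$.

\begin{lemma}\label{lem:g}
Let $g(u)=\Phi(u-t)/\Phi(-t)$. Then $\Phi(-t)\ge k^{-1/8}/(6t)$, and
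\[
u\,g(u)\ge u_+-\frac1{et}\quad\text{for all }u,\qquad\qquad
u\,g(u)\ge u\,e^{tu/20}\quad\text{for all }u\le10t .
\]
\end{lemma}

The statistic of the cosh test obeys a similar bound with $1/t^3$ in place of $1/t$. This accounts for the different powers of $\log k$ in Theorem \ref{thm:minimax}.

\begin{lemma}\label{lem:h}
The function $h$ is real, is bounded by $2k^{1/6}$ in absolute value, and is $2k^{1/6}$-Lipschitz. It satisfies $h(y)\ge-2$ for $y\le-U/2$. For $Z\sim N(0,1)$,
\[
\E h(u+Z)\le\tfrac32\quad\text{if }u\le0,\qquad\qquad
\E h(u+Z)\ge\tfrac12\alpha^3u_+-2\quad\text{if }u\le U .
\]
\end{lemma}

With several objectives, we need concentration for all directions $v$ at once, even when the effects are unbounded.

\begin{lemma}\label{lem:net}
For every $\mu$ there is a nonrandom finite set $\mathcal N\subset\mathcal V$ with the following properties.
\begin{enumerate}
\item[(a)] Each $v\in\mathcal V$ has a representative $v'\in\mathcal N$ with $\|v-v'\|_\infty\le1/k$. For every $x$, the numbers $v^T\mu_x$ and $v'^T\mu_x$ are both below $-U$, or both above $U$, or both in $[-U,U]$ and within $1/k$ of each other.
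\item[(b)] Fix a measurable $f:[-U,U]\times\R\to[-2k^{1/6},2k^{1/6}]$. With probability $1-o(1)$, we have $\max_x\|Z_x\|_1<U/2$, and for every $v'\in\mathcal N$ the sum
\[
\sum_{x:\,|v'^T\mu_x|\le U}f(v'^T\mu_x,\,v'^TY_x)
\]
is within $k^{3/4}$ of its mean.
\end{enumerate}
\end{lemma}

The lower bounds compare Gaussian mixtures. The next lemma is standard (see \cite{CL,WY}).

\begin{lemma}\label{lem:moments}
Let $G,G'$ be compactly supported distributions on $\R$, and let $D_j=\int u^j\,d(G'-G)$.
\begin{enumerate}
\item[(a)] $\TV(G*\phi,G'*\phi)\le\frac12\bigl(\sum_{j\ge1}D_j^2/j!\bigr)^{1/2}$.
\item[(b)] If $G$ is supported on $[-1,1]$ and $|D_j|\le\eta$ for all $j$, then $\KL(G'*\phi\,\|\,G*\phi)\le e^5\eta^2$.
\end{enumerate}
\end{lemma}

We also need to replace a random permutation by independent draws. Han and Niles-Weed \cite{HNW} prove sharper bounds of this kind. The following elementary one is enough here.

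\begin{lemma}\label{lem:perm}
Let $u_1,\ldots,u_m\in[-r,r]$ have histogram $G$. Let $P$ be the law of a uniformly random permutation of these numbers plus $N(0,I_m)$ noise. Then
\[
\KL\bigl(P\,\|\,(G*\phi)^{\otimes m}\bigr)\le(e^{4r^2}-1)(1+\log m).
\]
\end{lemma}

The main step toward Theorem \ref{thm:converse} is the following. If any valid test separates an instance from the non-improvable ones, then one explicit exponential hyperplane has a positive margin. Lemma \ref{lem:g} then allows a policy to imitate that hyperplane.

\begin{theorem}\label{thm:key}
There is an absolute constant $\gamma\in(0,1)$ such that the following holds for $d=1$. Let $\tau$ be improvable, and put
\[
\Lambda=\frac{k^{1/6}}\gamma,\qquad r=\frac{2\log k}\Lambda,\qquad I=\{x:\mu_x\ge-r\},\qquad m=|I| .
\]
If a valid existence algorithm solves every permutation of $\tau$ with $n$ samples per type, then
\[
\sum_{x\in I}\mu_xe^{\Lambda\mu_x}>\gamma\sqrt m .
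\]
\end{theorem}

\section{Discussion}

The two factors in Corollary \ref{cor:gap} have different sources. When the average effect is sufficiently negative, a population with no positive effects can reproduce the first two moments of the histogram. The third moment is then the first that can reveal a positive effect, and it becomes visible when the standardized effects reach $k^{-1/6}$. A policy has to act on individual scores. These range over an interval of length about $\sqrt{\log k}$, so they change the odds that a type benefits by a constant factor only when the standardized effects reach $1/\sqrt{\log k}$. The squared ratio of the two scales is $k^{1/3}/\log k$.

Theorem \ref{thm:gap} can also be read with $n$ fixed. Let $\rho=\sigma^2/(n\Delta^2)$ be large. Existence is certified once there are $C\rho^3$ types, while no algorithm solves the improvement problem until there are $e^{\rho/1600}$ types. If the number of samples per type cannot grow, the gap in the total number of samples is therefore exponential.

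\begin{remark}
The separation does not require the test to know that the noise is Gaussian. Suppose only that the outcomes have variance at most $\sigma^2$, and split the samples of each type into three equal groups. The product of the three standardized group means has mean $u^3$ and variance at most $3u^4+3u^2+1$, where $u=\sqrt{n/3}\,\tau_x/\sigma$. The analysis of the cubic test applies to this product with $n/3$ in place of $n$.
\end{remark}

\begin{remark}
Suppose that type $x$ has a known population share $q_x>0$ and a known noise level $\sigma_x>0$. The gain is then $\sum_x(q_x\sigma_x\pi_x)(\tau_x/\sigma_x)$. Multiplying or dividing each $\pi_x$ by $q_x\sigma_x$, and rescaling into $[0,1]^k$, converts improving policies between this model and ours. Hence Corollary \ref{cor:gap} also holds there, for classes that are symmetric in the ratios $\tau_x/\sigma_x$.
\end{remark}

\section{Concluding remarks}

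Comparing general separating hyperplanes with policy hyperplanes shows that the hierarchy of policy learning problems is strict, and gives the order of the gap between existence and improvement. The results are for large $k$. We have not optimized the constants, the threshold on $k$, or the exponent $1/10$, and the family of candidates can grow exponentially in $d$. Theorem \ref{thm:converse} is proved only for one objective and Gaussian noise. Extending it to several objectives, or to Markov Decision Processes with unknown transitions, remains open.

\appendix
\section{Proofs of Lemmas and Theorems}

The proofs follow the order of the statements. Those for Section \ref{sec:conc} do not use any result of Section \ref{sec:main}.

\subsection{Proof of Theorem \ref{thm:geo}}
\begin{proof}
The function $\lambda^TJ(\pi)$ is bilinear on a product of compact convex sets. Therefore
\[
\beta^*(\tau)=\max_\pi\min_{\lambda\in\mathcal W}\lambda^TJ(\pi)
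=\min_{\lambda\in\mathcal W}\max_\pi\frac1k\sum_x\pi_x\lambda^T\tau_x
=\min_{\lambda\in\mathcal W}\frac1k\sum_x(\lambda^T\tau_x)_+ .
\]
This is zero exactly when some $\lambda\in\mathcal W$ has $\lambda^T\tau_x\le0$ for all $x$. Take $v=\lambda/\|\lambda\|_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
\begin{proof}
\textbf{Upper bound for existence.} Suppose that $\tau$ is not improvable, and take $v$ from Theorem \ref{thm:geo}. Then $\PP(\max_xv^TY_x\ge U/2)\le ke^{-U^2/8}=o(1)$. By Lemma \ref{lem:h}, the independent variables $h(v^TY_x)$ have means at most $3/2$ and are bounded by $2k^{1/6}$. By Hoeffding's inequality, their average reaches $2$ with probability $o(1)$. So the cosh test is valid.

Now let $\tau\in\mathcal T_\beta$ and $n\ge100\sigma^2/(\alpha^6\beta^2)$, which is of order $\sigma^2/(\beta^2\log^3k)$. Work on the event of Lemma \ref{lem:net}(b) with $f(u,y)=h(y)$. Fix $v\in\mathcal V$ with representative $v'$, and write $u_x=v^T\mu_x$ and $u'_x=v'^T\mu_x$. If some $u_x>U$, the first condition in \eqref{eq:cosh} holds.

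Otherwise each type falls in one of two cases. If $u_x<-U$, then $v^TY_x<-U/2$ and $h(v^TY_x)\ge-2$. If $|u_x|\le U$, then $|v^TY_x-v'^TY_x|\le(1+U/2)/k$, so $h(v^TY_x)=h(v'^TY_x)+o(1)$. In this case we also have
\[
\E h(v'^TY_x)\ge\tfrac12\alpha^3(u'_x)_+-2\ge\tfrac12\alpha^3(u_x)_+-2-o(1).
\]
Summing over the types and using \eqref{eq:margin},
\[
\frac1k\sum_xh(v^TY_x)\ge\frac{\alpha^3}{2k}\sum_x(u_x)_+-2-o(1)\ge\frac{\alpha^3\beta\sqrt n}{2\sigma}-2-o(1)\ge2 .
\]
Thus \eqref{eq:cosh} holds for every $v$ with probability $1-o(1)$.

\textbf{Upper bound for improvement.} Let $\tau\in\mathcal T_\beta$ and $n\ge8\sigma^2/(\beta^2\log k)$. Apply Lemma \ref{lem:net} to $Y'$, whose mean is $\nu$, with $f(u,y)=u\one\{y\ge t\}$. We verify \eqref{eq:cond} on the resulting event. Note that $2\varepsilon\sqrt d\le Cd\sqrt{\log k}<U$.

Fix $v$ with representative $v'$, and now write $u_x=v^T\nu_x$ and $u'_x=v'^T\nu_x$. By \eqref{eq:margin}, $\sum_x(u_x)_+\ge k/t$. If some $u_x>U$, the singleton $\{x\}$ satisfies the inequality in \eqref{eq:cond}. Otherwise let $B=\{x:|u_x|\le U\}$ and $S=S_{v'}$. Types outside $B$ have $v'^TY'_x<-U/2$, so $S\subset B$. By Lemmas \ref{lem:net} and \ref{lem:g},
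\begin{align*}
\sum_{x\in S}u_x&\ge\sum_{x\in B}u'_x\one\{v'^TY'_x\ge t\}-1
\ge\Phi(-t)\sum_{x\in B}u'_x\,g(u'_x)-k^{3/4}-1\\
&\ge\Phi(-t)\Bigl(\frac kt-1-\frac k{et}\Bigr)-k^{3/4}-1\ge\frac{k^{7/8}}{4\log k}.
\end{align*}
Hence $S$ is nonempty and $|S|^{-1/2}\sum_{x\in S}u_x\ge k^{3/8}/(4\log k)>U$. Corollary \ref{cor:valid} applies.

\textbf{Upper bound for half of the best gain.} Let $\hat J(\pi)=\frac\sigma{k\sqrt n}\sum_x\pi_xY_x$. Since $\E|Z_{xj}|<0.8$, Chebyshev's inequality gives $\frac1k\sum_x|Z_{xj}|\le1$ for all $j$ with probability at least $1-25d/k$. On this event $|\hat J_j(\pi)-J_j(\pi)|\le\sigma/\sqrt n$ for all $\pi$ and $j$. Return a maximizer of $\min_j\hat J_j$ if its value exceeds $\sigma/\sqrt n$, and abstain otherwise. This algorithm is valid. If $n\ge16\sigma^2/\beta^2$ and $\tau\in\mathcal T_\beta$, then on the same event it returns a policy with $\min_jJ_j\ge\beta^*(\tau)-\beta/2\ge\beta^*(\tau)/2$.

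\textbf{Reduction of the lower bounds to $d=1$.} Each lower bound below uses instances whose effects are at most some fixed $R>0$. Append $d-1$ objectives on which every type has effect $R$. Their observations carry no information, and $\min_jJ_j(\pi)=J_1(\pi)$ for all $\pi$. It therefore suffices to consider $d=1$.

\textbf{Lower bound for existence.} Let $K=\lceil4\log k\rceil$. Every polynomial $f$ of degree at most $K$ satisfies the Lagrange formula
\[
f(1)=\sum_{j=0}^KL_jf(-j^2),\qquad L_j=\prod_{0\le i\le K,\ i\ne j}\frac{1+i^2}{i^2-j^2}.
\]
The denominator of $L_j$ has absolute value $(K!)^2$ for $j=0$, and $(K+j)!\,(K-j)!/2\ge(K!)^2/2$ for $j\ge1$. Since $\prod_{i\ge1}(1+i^{-2})=\sinh(\pi)/\pi<4$, the numerator is at most $4(K!)^2/(1+j^2)$. So $\sum_j|L_j|\le\sum_{j\ge0}8/(1+j^2)\le17$. Also $\sum_jL_j=1$, which gives
\[
\ell:=\sum_j(L_j)_+=1+\sum_j(L_j)_-\le9 .
\]
With $\eta=1/(3K^{3/2})$, define the distributions
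\[
G_0=\frac1\ell\sum_j(L_j)_+\,\delta_{-\eta j^2},\qquad
G_1=\frac1\ell\Bigl(\delta_\eta+\sum_j(L_j)_-\,\delta_{-\eta j^2}\Bigr).
\]
Their first $K$ moments agree, and both are supported on $[-\sqrt K/3,\sqrt K/3]$. Lemma \ref{lem:moments}(a) and $j!\ge(j/e)^j$ give
\[
\TV(G_0*\phi,G_1*\phi)^2\le\sum_{j>K}\frac{(K/9)^j}{j!}\le\sum_{j>K}3^{-j}\le k^{-4}.
\]
Draw the $\mu_x$ independently from $G_0$, or independently from $G_1$. The two laws of $Y$ are within $1/k$ in total variation. Under $G_0$ the instance is never improvable. Under $G_1$ we have $\frac1k\sum_x(\mu_x)_+\ge\eta/10$ with probability $1-o(1)$. If $\beta\sqrt n/\sigma\le\eta/10$, such an instance lies in $\mathcal T_\beta$. A valid algorithm solving $\mathcal T_\beta$ would then give $1-\delta-o(1)\le\delta+1/k$, which is false. Hence $\nex(\mathcal T_\beta)\ge\sigma^2/(900K^3\beta^2)$.

\textbf{Lower bound for improvement.} Every instance in $\mathcal O_\Delta$ has best gain $4\Delta\lfloor k/20\rfloor/k\ge\Delta/10$. So $\mathcal O_{10\beta}\subset\mathcal T_\beta$, and the bound follows from Theorem \ref{thm:gap}, which is proved independently below.

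\textbf{Lower bound for half of the best gain.} Draw the $\tau_x$ independently and uniformly from $\{-4\beta,4\beta\}$, and suppose that $a=4\beta\sqrt n/\sigma\le1/10$. With probability $1-o(1)$, we have $\beta^*(\tau)\ge3\beta/2$ and $\frac1k\sum_x|Y_x|\le1.1$. Given $Y$ and the randomness of the algorithm, the effects are independent with means $4\beta\tanh(aY_x)$. On the event $\frac1k\sum_x|Y_x|\le1.1$, the gain of the returned policy has conditional mean at most $0.44\beta$ and conditional variance at most $16\beta^2/k$. So with probability $1-o(1)$ the instance lies in $\mathcal T_\beta$, and the algorithm abstains or gains at most $\beta/2<\beta^*(\tau)/2$. Hence $\nopt(\mathcal T_\beta)\ge\sigma^2/(1600\beta^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}
\begin{proof}
For $Y=u+Z$ with $Z\sim N(0,1)$,
\[
Y^3-3Y=u^3+3u^2Z+3u(Z^2-1)+(Z^3-3Z).
\]
The last three terms are centered and uncorrelated. So $Y^3-3Y$ has mean $u^3$ and variance $9u^4+18u^2+6\le18u^4+15$.

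Suppose that all $\mu_x\le0$, and let $D=\sum_x|\mu_x|^3$. The statistic in \eqref{eq:cubic} has mean $-D$ and variance at most $15k+18D^{4/3}$. By Chebyshev's inequality, the test says yes with probability at most
\[
\frac{15k+18D^{4/3}}{(A\sqrt k+D)^2}\le\frac{15}{A^2}+\frac{18}{(A\sqrt k)^{2/3}}=\frac\delta2+o(1).
\]
Thus it is valid.

Let $s=\lfloor k/20\rfloor$ and $a=\sqrt n\,\Delta/\sigma$. On $\mathcal O_\Delta$ the statistic has mean $(65s-k)a^3\ge2ka^3$. The first condition on $n$ says that $ka^3\ge A\sqrt k$. The test therefore abstains with probability at most
\[
\frac{15k+18k(4a)^4}{k^2a^6}\le\frac{15}{A^2}+\frac{4608}{ka^2}=\frac\delta2+o(1).
\]

For the lower bound, assume $a\le1/(40\sqrt{\log k})$, and let the set $Q$ of types with positive effect be uniform among the sets of size $s$. Since $\|\mu\|_2$ does not depend on $Q$, the posterior probability of $Q$ is proportional to $\exp(5a\sum_{x\in Q}Y_x)$. With probability at least $1-2/k$, all $|Z_x|\le2\sqrt{\log k}$, and then
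\begin{equation}\label{eq:range}
\max_xY_x-\min_xY_x\le5\sqrt{\log k}.
\end{equation}
Fix $Y$ satisfying \eqref{eq:range}. Exchanging one member of $Q$ for a non-member changes the posterior probability by a factor of at most $e^{25/40}<2$. Hence $\PP(x\in Q\mid Y)\le2\,\PP(x'\in Q\mid Y)$ for all $x,x'$. Averaging over $x'$ gives $\PP(x\in Q\mid Y)\le2s/k\le1/10$.

A policy $\pi\ne0$ is improving exactly when $\sum_{x\in Q}\pi_x>\frac15\sum_x\pi_x$. Given $Y$ and the randomness of the algorithm, $\pi$ is fixed, and the left side has mean at most $\frac1{10}\sum_x\pi_x$. By Markov's inequality, $\pi$ is improving with conditional probability at most $1/2$. The success probability averaged over $Q$ is thus at most $1/2+2/k$, and so the same bound holds for some $Q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}
\begin{proof}
Let $\mu=\sqrt n\,\tau/\sigma$, and take $\gamma,\Lambda,r,I,m$ from Theorem \ref{thm:key}. Assume
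\[
n'\ge\frac{800\Lambda^2}{t^2}\,n=\frac{3200}{\gamma^2}\cdot\frac{k^{1/3}}{\log k}\,n .
\]
With $n'$ samples, each half of the data has mean $\nu=\sqrt{n'/(2n)}\,\mu=(20\Lambda'/t)\mu$ for some $\Lambda'\ge\Lambda$. Since $|\mathcal C|\le k+1$, we have $2\varepsilon\le10t$. By Corollary \ref{cor:valid}, it suffices to find, with probability $1-o(1)$, a candidate $S$ with $|S|^{-1/2}\sum_{x\in S}\nu_x>10t$.

If some $\nu_x>10t$, a singleton works. Otherwise take $S=\{x:Y'_x\ge t\}$. A type outside $I$ has $\nu_x<-20\Lambda r/t=-160t$, so $S\subset I$ with probability $1-o(1)$. Let $X=\sum_{x\in I}\nu_x\one\{x\in S\}$. For each fixed $u$, the quantity $ue^{\Lambda u}$ is nondecreasing in $\Lambda$. Lemma \ref{lem:g} and Theorem \ref{thm:key} therefore give
\[
\E X=\Phi(-t)\sum_{x\in I}\nu_xg(\nu_x)
\ge\Phi(-t)\frac{20\Lambda'}t\sum_{x\in I}\mu_xe^{\Lambda'\mu_x}
\ge\Phi(-t)\frac{20k^{1/6}}t\sqrt m\ge\frac{k^{1/24}}{\log k}\sqrt m .
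\]
We have $\nu_x\le10t$ for all $x$, and $u^2\Phi(u-t)\le1$ for $u\le0$. Hence
\[
\operatorname{Var}X\le\sum_{x\in I}\nu_x^2\,\Phi(\nu_x-t)\le100t^2m .
\]
By Chebyshev's inequality, $X>10t\sqrt m$ with probability $1-o(1)$. If also $S\subset I$, then $1\le|S|\le m$ and $S$ is the required candidate.
\end{proof}

\subsection{Proof of Lemma \ref{lem:g}}
\begin{proof}
The first claim follows from $\Phi(-t)\ge\phi(t)/(2t)$ for $t\ge1$ and $e^{-t^2/2}=k^{-1/8}$. The Mills inequality $\phi(z)/\Phi(z)\ge-z$ gives $(\log g)'(u)\ge t-u$. Also $g(0)=1$ and $g$ is increasing.

For $u\le0$ we obtain $g(u)\le e^{tu}\le e^{tu/20}$. Both inequalities follow in this case, because $|u|e^{-t|u|}\le1/(et)$. For $u\ge0$ we have $g(u)\ge1$, which gives the first inequality. For $0\le u\le t$ we have $\log g(u)\ge tu-u^2/2\ge tu/2$. For $t\le u\le10t$ we have $\log g(u)\ge t^2/2\ge tu/20$. This gives the second.
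\end{proof}

\subsection{Proof of Lemma \ref{lem:h}}
\begin{proof}
For complex $\zeta$, both $|\cosh\zeta|$ and $|\sinh\zeta/\zeta|=|\int_0^1\cosh(s\zeta)\,ds|$ are at most $e^{|\operatorname{Re}\zeta|}$. For real $y,w$,
\[
\bigl(\operatorname{Re}\sqrt{y+iw}\bigr)^2=\frac{|y+iw|+y}2\le y_++|w| ,
\]
and for $y<0$ the same quantity is at most $w^2/(4|y|)$. Since $\sqrt{\alpha^3s}\le(\alpha^2+\alpha s)/2$ for $s\ge0$ and $\E e^{\alpha|W|/2}\le2e^{\alpha^2/8}$, we obtain
\begin{equation}\label{eq:Hbound}
|H(y)|\le2e^{\alpha^2+\alpha y_+/2},\qquad|H'(y)|\le\alpha^3e^{\alpha^2+\alpha y_+/2}.
\end{equation}
For $y\le12t$ the exponent is at most $(\frac1{900}+\frac1{10})\log k$, so both bounds are at most $k^{1/8}$. This proves the bounds on the size and the Lipschitz constant of $h$. The function $H$ is real because $p$ has real Taylor coefficients and $W$ is symmetric. For $y\le-U/2$,
\[
|h(y)|=|H(y)|\le\E\exp\bigl(\alpha^{3/2}|W|/\sqrt{2U}\bigr)=1+o(1).
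\]

The law of $Z+iW$ is invariant under rotations. By the mean value property, $\E H(u+Z)=\E\,p(u+Z+iW)=p(u)$. Let $u\le8t$. By \eqref{eq:Hbound}, $\E H(u+Z)^2\le8e^{3\alpha^2+8\alpha t}\le k^{1/4}$. Also $\PP(u+Z>12t)\le\PP(Z>4t)\le k^{-2}$. The Cauchy--Schwarz inequality now gives
\[
\bigl|\E H(\min\{u+Z,12t\})-p(u)\bigr|\le2k^{1/8}\cdot k^{-1}=o(1).
\]
The second term of $h$ is nonnegative, and its mean is at most $k^{1/6-2}$ when $u\le0$. Since $p\le1$ on $(-\infty,0]$ and $p(u)\ge\frac12\alpha^3u_+-1$ on $\R$, both bounds on $\E h(u+Z)$ follow for $u\le8t$. For $8t<u\le U$,
\[
\E h(u+Z)\ge\tfrac12k^{1/6}-k^{1/8}\ge\tfrac12\alpha^3U . \qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:net}}
\begin{proof}
Take grids of mesh at most $1/k$ on $[-U,U]$ and on $[0,1]$, including the endpoints, with at most $2Uk+2$ and $k+1$ points. Consider the hyperplanes $\{v:v^T\mu_x=c\}$ for $\mu_x\ne0$ and $c$ in the first grid, and $\{v:v_j=c\}$ for $c$ in the second. There are at most $k^3$ of them. Let $\mathcal N$ contain one vector of $\mathcal V$ for each sign pattern that occurs on $\mathcal V$. Then (a) holds and $|\mathcal N|\le(2k^3+1)^d$.

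With probability at least $1-2d/k$, all $|Z_{xj}|\le2\sqrt{\log k}$, and then $\|Z_x\|_1\le2d\sqrt{\log k}<U/2$. For a fixed $v'$, Hoeffding's inequality bounds the probability of a deviation larger than $k^{3/4}$ by $2\exp(-k^{1/6}/8)$. Since $\log|\mathcal N|\le Ck^{1/10}\log k$, a union bound proves (b).
\end{proof}

\subsection{Proof of Lemma \ref{lem:moments}}
\begin{proof}
The identity $\int\phi(y-u)\phi(y-u')/\phi(y)\,dy=e^{uu'}$ gives
\[
\int\frac{(G'*\phi-G*\phi)^2}\phi=\sum_{j\ge1}\frac{D_j^2}{j!}.
\]
Part (a) follows by the Cauchy--Schwarz inequality.

For (b), translate both distributions so that $G$ has mean zero. The shift is at most $1$, so by the binomial formula the new moment differences are at most $2^j\eta$ in absolute value. The variance of $G$ is at most $1$, so Jensen's inequality gives $(G*\phi)(y)/\phi(y)=\int e^{yu-u^2/2}\,dG(u)\ge e^{-1/2}$. Hence
\[
\KL(G'*\phi\,\|\,G*\phi)\le\chi^2(G'*\phi\,\|\,G*\phi)\le e^{1/2}\eta^2\sum_{j\ge1}\frac{4^j}{j!}\le e^5\eta^2. \qedhere
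\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:perm}}
\begin{proof}
Write $Q=G*\phi$. Reveal the permutation one position at a time. When $\ell$ indices remain, the next observation has density $Q_\ell$, the average of $\phi(\cdot-u_x)$ over those indices. Given the revealed part of the permutation, it is independent of the earlier observations. The chain rule and the convexity of $\KL$ give
\[
\KL(P\,\|\,Q^{\otimes m})\le\sum_{\ell=1}^m\E\,\KL(Q_\ell\,\|\,Q)\le\sum_{\ell=1}^m\E\,\chi^2(Q_\ell\,\|\,Q).
\]
For each $y$, the value $Q_\ell(y)$ is the mean of a sample of size $\ell$ drawn without replacement from a population with mean $Q(y)$. Its variance is at most $1/\ell$ times the population variance. Using this and then the convexity of $\chi^2$ in its second argument,
\[
\E\,\chi^2(Q_\ell\,\|\,Q)\le\frac1{\ell m}\sum_x\chi^2\bigl(N(u_x,1)\,\|\,Q\bigr)
\le\frac1{\ell m^2}\sum_{x,x'}\bigl(e^{(u_x-u_{x'})^2}-1\bigr)\le\frac{e^{4r^2}-1}\ell .
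\]
Summing over $\ell$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:key}}
\begin{proof}
All sums in this proof are over $x\in I$, and $C$ denotes an absolute constant that does not depend on $\gamma$. Suppose, for a contradiction, that
\begin{equation}\label{eq:hyp}
\sum\mu_xe^{\Lambda\mu_x}\le\gamma\sqrt m .
\end{equation}
We will replace the positive effects, together with part of the negative ones, by two nonpositive atoms that have nearly the same moments.

\textbf{Step 1: the positive effects are small.} For $u\le0$ we have $|u|e^{\Lambda u}\le1/\Lambda$. So \eqref{eq:hyp} gives
\[
\sum_{\mu_x>0}\mu_xe^{\Lambda\mu_x}\le R:=\frac m\Lambda+\gamma\sqrt m .
\]
Since $m\le k$ and $\Lambda^3=\sqrt k/\gamma^3$, we have $R/\Lambda^2\le2\gamma\sqrt m$ and $\Lambda R\le2k$. Each positive $\mu_x$ thus satisfies $\Lambda\mu_xe^{\Lambda\mu_x}\le2k$, which forces $\mu_x\le r$. Hence $|\mu_x|\le r$ on $I$. From $e^z\ge z$ and $e^z\ge z^2/2$ for $z\ge0$, we also get
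\begin{equation}\label{eq:pos}
\sum_{\mu_x>0}\mu_x^2\le\frac R\Lambda,\qquad\sum_{\mu_x>0}\mu_x^3\le\frac{2R}{\Lambda^2}.
\end{equation}

\textbf{Step 2: the mass to be removed.} Put $z_x=\Lambda(\mu_x)_-$ and $\theta_x=(1+z_x)e^{-z_x}\in(0,1]$. Note that $\theta_x=1$ when $\mu_x\ge0$. Define
\[
M_0=\sum\theta_x,\quad M_1=-\sum\theta_x\mu_x,\quad M_2=\sum\theta_x\mu_x^2,\quad M_3=\sum\theta_x|\mu_x|^3,\quad V=\sum e^{-z_x}\mu_x^2 .
\]
The instance is improvable, so $M_0$, $M_2$ and $V$ are positive. By $1+z\le e^z$ and \eqref{eq:hyp},
\[
M_1-\Lambda V=-\sum_{\mu_x\le0}\mu_xe^{\Lambda\mu_x}-\sum_{\mu_x>0}\mu_x(1+\Lambda\mu_x)\ge-\gamma\sqrt m .
\]
Therefore $M_*=\max\{M_1,\Lambda V\}$ is positive and satisfies
\begin{equation}\label{eq:first}
M_1\le M_*\le M_1+\gamma\sqrt m .
\end{equation}
The functions $z^3(1+z)e^{-z}$ and $z^2(1+z)^2e^{-z}$ are bounded on $[0,\infty)$. Using \eqref{eq:pos}, the inequality $m/\Lambda\le R$, and the Cauchy--Schwarz inequality for the second line,
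\begin{align*}
M_3&\le\frac{Cm}{\Lambda^3}+\frac{2R}{\Lambda^2}\le\frac{CR}{\Lambda^2},\\
M_2^2&\le V\sum(1+z_x)^2e^{-z_x}\mu_x^2\le V\Bigl(\frac{Cm}{\Lambda^2}+\frac R\Lambda\Bigr)\le\Lambda V\cdot\frac{CR}{\Lambda^2}.
\end{align*}
It follows that
\begin{equation}\label{eq:third}
M_3\le C\gamma\sqrt m,\qquad M_2^2/M_*\le C\gamma\sqrt m .
\end{equation}

\textbf{Step 3: the replacement.} Let
\[
b=\max\bigl\{M_2/M_*,\ \sqrt{M_2/M_0}\bigr\},\qquad\kappa=M_2/b^2\le M_0 .
\]
We have $M_2\le(1+\Lambda r)V$, so $M_2/M_*\le1/\Lambda+r\le2r$. Also $M_2/M_0\le r^2$. Hence $b\le2r\le1$.

Consider an atom of mass $\kappa$ at $-b$. By the Cauchy--Schwarz inequality, $M_1\le\sqrt{M_0M_2}$. By Jensen's inequality, $M_2^{3/2}M_0^{-1/2}\le M_3$. Consequently
\begin{equation}\label{eq:atom}
\begin{aligned}
\kappa b&=\min\{M_*,\sqrt{M_0M_2}\}\in[M_1,M_*],\\
\kappa b^2&=M_2,\\
\kappa b^3&=M_2b\le\max\{M_2^2/M_*,\,M_3\}.
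\end{aligned}
\end{equation}
Define
\[
G=\frac1m\sum\delta_{\mu_x},\qquad
G'=\frac1m\Bigl(\sum(1-\theta_x)\delta_{\mu_x}+\kappa\,\delta_{-b}+(M_0-\kappa)\,\delta_0\Bigr).
\]
Then $G'$ is a probability distribution on $[-1,0]$. By \eqref{eq:first} and \eqref{eq:atom}, the first moments of $G$ and $G'$ differ by at most $\gamma/\sqrt m$. Their second moments agree. All atoms lie in $[-1,1]$, so for $j\ge3$ their $j$-th moments differ by at most $(M_3+\kappa b^3)/m$. By \eqref{eq:third} and \eqref{eq:atom}, this is at most $C\gamma/\sqrt m$. Lemma \ref{lem:moments}(b) now gives
\[
\KL\bigl((G'*\phi)^{\otimes m}\,\|\,(G*\phi)^{\otimes m}\bigr)\le C\gamma^2 .
\]
Fix $\gamma$ so small that, by Pinsker's inequality, these two product laws are within $1/4$ in total variation.

\textbf{Step 4: the contradiction.} Keep the effects outside $I$ fixed. They are all negative. Compare two priors on the effects in $I$.

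The first prior permutes them uniformly at random. It is supported on permutations of $\tau$, so the algorithm says yes with probability at least $3/4$. The second prior draws them independently from $G'$. It is supported on instances that are not improvable, so the algorithm says yes with probability at most $1/4$.

Since $r^2\log k=o(1)$, Lemma \ref{lem:perm} and Pinsker's inequality show that the law of $(Y_x)_{x\in I}$ under the first prior is within $o(1)$ of $(G*\phi)^{\otimes m}$ in total variation. By Step 3, the laws of $Y$ under the two priors are within $1/4+o(1)<1/2$ of each other. This contradicts the two bounds on the probability of saying yes.
\end{proof}

\end{document}
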